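# A Dimension-Free Variance Bound for Support Vector Machines Regression and All Jointly Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

We prove that, under log-concave noise, every jointly convex Lipschitz loss satisfies the variance-expectation condition with the best exponent. In any dimension, the underlying variance bound involves only the Lipschitz constant of the loss and the Poincaré constant of the noise. On the line, log-concavity can be replaced by an isoperimetric condition, which is also necessary for this bound and covers all bounded unimodal laws. This answers a question of Tong, Chen, and Yang on the $\varepsilon$-insensitive loss. We deduce fast rates for kernel schemes, and the minimax rate $d/m$ for $d$-dimensional stochastic convex programs with such losses and $m$ observations.

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a probability distribution on $X\times\mathbb R^k$ with marginal $\rho_X$ and conditional distributions $\rho(\cdot\mid x)$. We observe an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$. A loss $V(y,t)$ is the cost of predicting $t$ when the output is $y$. We write $\mathcal E(f)$ and $\mathcal E_{\mathbf z}(f)$ for the mean of $V(y,f(x))$ under $\rho$ and over the sample. The target $f^*$ is a measurable function such that $f^*(x)$ minimizes $t\mapsto\int V(y,t)\,d\rho(y\mid x)$ for almost every $x$.

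Given a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, one estimates $f^*$ by

$$f_{\mathbf z,\mu}:=\arg\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\mu\|f\|_K^2\}.\tag{1}$$

Support vector machines regression (SVMR) [1] is the case $k=1$ with the loss $V_\varepsilon(y,t)=(|y-t|-\varepsilon)_+$.

Learning rates for (1) and its coefficient regularized variants depend on the variance-expectation, or Bernstein, condition

$$\mathbb E\,[V(y,f(x))-V(y,f^*(x))]^2\le c_s\,[\mathcal E(f)-\mathcal E(f^*)]^s.\tag{2}$$

For bounded loss differences it is trivial with $s=0$, which yields rates no better than $m^{-1/2}$. With $s=1$ the rates can approach $m^{-1}$ (see [2]).

There are two standard ways to verify (2). One uses curvature of the loss, such as strong convexity or exp-concavity [3, 4], and does not apply to piecewise linear losses. The other takes a particular loss and assumes that enough probability lies near its kinks. It then shows that the excess error controls a norm of $f-f^*$ [5, 6]. This covers $V_0$.

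For $\varepsilon>0$, Tong, Chen, and Yang [7, after Definition 10] left open the problem of finding a meaningful condition on $\rho$ that gives (2) with $s>0$. The analysis in [8] lets $\varepsilon$ tend to zero with $m$. In [9], a hold-out oracle inequality for $V_\varepsilon$ is obtained under symmetric unimodal noise. The closest precedent for our result that we know is [10], where log-concavity of a scalar demand is used to improve the sample size bounds for the newsvendor loss.

A comparison of norms cannot give a general answer. Wherever the noise fits strictly inside the tube, the conditional risk of $V_\varepsilon$ is constant on an interval. We compare the variance with the convexity of the risk directly, for the following losses and distributions. Throughout, $|\cdot|$ is the Euclidean norm and $\sigma,\Lambda>0$.

**Definition 1.** Let $T$ be a convex subset of a real vector space. A loss $V:\mathbb R^k\times T\to\mathbb R$ is *$\Lambda$-admissible* if it is convex in the pair $(y,t)$ and $|V(y,t)-V(y',t)|\le\Lambda|y-y'|$ for all $y,y',t$.

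Every loss $\ell(y-t)$ with $\ell$ convex and $\Lambda$-Lipschitz is $\Lambda$-admissible. Examples are $V_\varepsilon$, the pinball and Huber losses, and their vector versions.

**Definition 2.** Let $\nu$ be a probability measure on $\mathbb R^k$ with absolutely continuous part $\nu_{ac}$. We call $\nu$ *$\sigma$-regular* if one of the following holds.

(a) The measure $\nu$ has a log-concave density and satisfies the Poincaré inequality

$$\operatorname{Var}_\nu(h)\le\sigma^2\int|\nabla h|^2\,d\nu_{ac}\quad\text{for all Lipschitz }h.\tag{3}$$

(b) The dimension is $k=1$, and the distribution function $F$ of $\nu$ satisfies

$$\min\{F(v),1-F(v)\}\le\frac\sigma2F'(v)\quad\text{for almost every }v\in\mathbb R.\tag{4}$$

*Remark 3.* Every log-concave density satisfies (3) for some $\sigma$. Let $\|\Sigma\|$ be the operator norm of its covariance matrix. One can take $\sigma^2=\|\Sigma\|$ for Gaussian laws, $\sigma^2=12\|\Sigma\|$ for product laws [11], and $\sigma^2=C\log(k+1)\|\Sigma\|$ in general, with $C$ universal [12]. Condition (4) is Cheeger's isoperimetric inequality on the line [13]. It allows atoms and several modes.

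Our main theorem implies that, if $t^*$ minimizes the expected value of a $\Lambda$-admissible loss under a $\sigma$-regular law, then

$$\operatorname{Var}\,[V(y,t)-V(y,t^*)]\le80\,\sigma\Lambda\;\mathbb E\,[V(y,t)-V(y,t^*)]\qquad\text{for all }t\in T.\tag{5}$$

It requires no smoothness, strict convexity, or uniqueness of $t^*$, and the constant $80$ is the same in every dimension. Section 2 proves this and derives (2) with $s=1$. Section 3 gives the resulting rates and a matching lower bound for convex programs.

## 2. Variance Decomposition and Variance Bound

Fix a $\Lambda$-admissible loss $V$, a $\sigma$-regular measure $\nu$, and two points $t_0,t_1\in T$. Put $\Phi(t)=\int V(y,t)\,d\nu$ and

$$g(y):=V(y,t_1)-V(y,t_0),\qquad J:=\Phi(t_0)+\Phi(t_1)-2\Phi\Big(\frac{t_0+t_1}2\Big).\tag{6}$$

We shall bound the variance of $g$ by the convexity gap $J$. The norm of $L^2(\nu)$ is written $\|\cdot\|$.

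### 2.1. Variance Decomposition

We start with two consequences of regularity.

**Lemma 4.** *A $\sigma$-regular measure has a finite second moment and satisfies (3). Moreover, every $L$-Lipschitz function $h$ satisfies*

$$\operatorname{Var}_\nu(h)\le4\sigma L\int|h|\,d\nu.\tag{7}$$

*Proof.* Log-concave measures have all moments, so the first assertion needs proof only in case (b). Let $y_0$ be a median of $\nu$. For measurable $u\ge0$, Fubini's theorem and (4) give

$$\int\Big|\int_{y_0}^yu(v)\,dv\Big|\,d\nu(y)\le\int u\min\{F,1-F\}\,dv\le\frac\sigma2\int u\,d\nu_{ac}.\tag{8}$$

Let $h$ be bounded and Lipschitz with $h(y_0)=0$. Taking $u=2|hh'|$ and using the Cauchy–Schwarz inequality, we get $\|h\|^2\le\sigma^2\int|h'|^2d\nu_{ac}$. Truncation extends this to unbounded Lipschitz $h$. This proves (3), and $h(y)=y-y_0$ gives the second moment.

For (7), write $h=h_1+h_2$, where $h_1$ is $h$ truncated at $\pm\sigma L$. Then $\|h_1\|^2\le\sigma L\int|h|\,d\nu$. By (3) and Markov's inequality,

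$$\operatorname{Var}_\nu(h_2)\le\sigma^2L^2\,\nu(|h|>\sigma L)\le\sigma L\int|h|\,d\nu.$$

Adding the standard deviations gives (7). □

A convex function can be very steep at the ends of a segment, so we separate the middle of the segment from its ends. Let

$$U(y,r):=V(y,(1-r)t_0+rt_1),\qquad g_c(y):=2[U(y,3/4)-U(y,1/4)],$$

where $0\le r\le1$.

**Proposition 5.** *With $g$ and $J$ as in (6),*

$$\sqrt{\operatorname{Var}_\nu(g)}\le\sqrt{\operatorname{Var}_\nu(g_c)}+\sqrt{24\sigma\Lambda J}.\tag{9}$$

*Proof.* Let $d_j=U(y,j/4)-U(y,(j-1)/4)$. Convexity gives $d_1\le d_2\le d_3\le d_4$. Hence

$$|g-g_c|=|(d_4-d_3)-(d_2-d_1)|\le d_3+d_4-d_1-d_2.$$

The right side equals $U(y,0)+U(y,1)-2U(y,1/2)$, whose integral is $J$. Since $g-g_c$ is $6\Lambda$-Lipschitz, (7) gives $\operatorname{Var}_\nu(g-g_c)\le24\sigma\Lambda J$. □

### 2.2. Variance Estimate

The next inequality is the main step.

**Proposition 6.** *Let $I$ be an open interval, and let $U$ be a smooth convex function on $\mathbb R^k\times I$ with $|\nabla_yU|\le\Lambda$. Let $\nu$ be $\sigma$-regular, and in case (a) assume that its density is smooth and positive. For each $r\in I$ with $\partial_rU(\cdot,r)\in L^2(\nu)$,*

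$$\operatorname{Var}_\nu(\partial_rU)\le2\sigma\Lambda\int\partial_r^2U\,d\nu.\tag{10}$$

*Proof.* Fix $r$, write $w=\partial_rU$, and let $\nabla$ act on $y$. We may assume that $Q:=\int\partial_r^2U\,d\nu$ is finite. The Hessian of $U$ in $(y,r)$ is positive semidefinite, so

$$\langle\nabla w,v\rangle^2\le\partial_r^2U\cdot\langle\nabla^2U\,v,v\rangle\qquad\text{for all }v\in\mathbb R^k.\tag{11}$$

In case (b), we have $\int_{\mathbb R}\partial_y^2U\,dy\le2\Lambda$. Thus (11) and the Cauchy–Schwarz inequality give

$$(w(y)-w(y_0))^2\le2\Lambda\Big|\int_{y_0}^y\partial_r^2U(v,r)\,dv\Big|.$$

By (8), $\operatorname{Var}_\nu(w)\le\sigma\Lambda Q$.

In case (a), write $d\nu=e^{-W}dy$ with $W$ smooth and convex. For $\varphi\in C_c^\infty(\mathbb R^k)$, put $\mathcal L\varphi=\Delta\varphi-\langle\nabla W,\nabla\varphi\rangle$. For every smooth $h$,

$$\int h\,\mathcal L\varphi\,d\nu=-\int\langle\nabla h,\nabla\varphi\rangle\,d\nu.$$

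We need two standard estimates:

$$\|\nabla\varphi\|\le\sigma\|\mathcal L\varphi\|,\qquad\int|\nabla^2\varphi|_{HS}^2\,d\nu\le\|\mathcal L\varphi\|^2.\tag{12}$$

Here $|\cdot|_{HS}$ is the Hilbert–Schmidt norm. The first follows from (3) and $\|\nabla\varphi\|^2\le\operatorname{Var}_\nu(\varphi)^{1/2}\|\mathcal L\varphi\|$. The second follows from the convexity of $W$ and the integrated Bochner formula

$$\|\mathcal L\varphi\|^2=\int\big(|\nabla^2\varphi|_{HS}^2+\langle\nabla^2W\,\nabla\varphi,\nabla\varphi\rangle\big)\,d\nu.$$

Although $\nabla^2U$ has no pointwise bound, it can be controlled along the field $\nabla\varphi$. Indeed,

$$\langle\nabla^2U\,\nabla\varphi,\nabla\varphi\rangle=\big\langle\nabla\langle\nabla U,\nabla\varphi\rangle,\nabla\varphi\big\rangle-\langle\nabla^2\varphi\,\nabla U,\nabla\varphi\rangle.$$

Integrating the first term by parts, and using $|\nabla U|\le\Lambda$ and (12), we obtain

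$$\begin{aligned}\int\langle\nabla^2U\,\nabla\varphi,\nabla\varphi\rangle\,d\nu&=-\int\langle\nabla U,\nabla\varphi\rangle\,\mathcal L\varphi\,d\nu-\int\langle\nabla^2\varphi\,\nabla U,\nabla\varphi\rangle\,d\nu\\&\le2\Lambda\|\nabla\varphi\|\,\|\mathcal L\varphi\|\le2\sigma\Lambda\|\mathcal L\varphi\|^2.\end{aligned}\tag{13}$$

Now apply (11) with $v=\nabla\varphi(y)$, then the Cauchy–Schwarz inequality, and then (13). This gives

$$\Big|\int w\,\mathcal L\varphi\,d\nu\Big|=\Big|\int\langle\nabla w,\nabla\varphi\rangle\,d\nu\Big|\le\sqrt{2\sigma\Lambda Q}\;\|\mathcal L\varphi\|.\tag{14}$$

The functions $\mathcal L\varphi$ are dense in the mean zero subspace of $L^2(\nu)$. We recall the argument from [14]. If $h\in L^2(\nu)$ is orthogonal to all of them, then elliptic regularity shows that $h$ is smooth and $\mathcal Lh=0$. Hence $\|\nabla(\chi h)\|=\|h\nabla\chi\|$ for every $\chi\in C_c^\infty$. Take cutoffs $\chi$ that equal one on larger and larger balls, with $\sup|\nabla\chi|\to0$. It follows that $h$ is constant.

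Taking the supremum in (14) over $\|\mathcal L\varphi\|\le1$ therefore gives (10). □

**Theorem 7.** *Let $V$ be $\Lambda$-admissible and let $\nu$ be $\sigma$-regular. For all $t_0,t_1\in T$,*

$$\operatorname{Var}_\nu\big(V(\cdot,t_1)-V(\cdot,t_0)\big)\le80\,\sigma\Lambda\Big[\Phi(t_0)+\Phi(t_1)-2\Phi\Big(\frac{t_0+t_1}2\Big)\Big].\tag{15}$$

*In particular, (5) holds for every minimizer $t^*$ of $\Phi$ over $T$.*

*Proof.* Suppose first that $\nu$ is as in Proposition 6. A finite convex function on $[0,1]$ is bounded, so $|U(y,r)|\le C+\Lambda|y|$ for some $C$.

Convolve $U$ in $(y,r)$ with a smooth probability density supported in the ball of radius $\zeta<1/16$. The result $U_\zeta$ is smooth and convex on $\mathbb R^k\times(1/16,15/16)$, and is $\Lambda$-Lipschitz in $y$. For fixed $\zeta$, each of its derivatives is $O(1+|y|)$, uniformly in $r$. Thus the convex function $\Psi_\zeta(r)=\int U_\zeta(y,r)\,d\nu$ may be differentiated under the integral. Convexity of the variance and (10) give

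$$\begin{aligned}\operatorname{Var}_\nu\Big(2\int_{1/4}^{3/4}\partial_rU_\zeta\,dr\Big)&\le4\sigma\Lambda\,[\Psi_\zeta'(3/4)-\Psi_\zeta'(1/4)]\\&\le32\sigma\Lambda\,[\Psi_\zeta(7/8)-\Psi_\zeta(3/4)-\Psi_\zeta(1/4)+\Psi_\zeta(1/8)].\end{aligned}$$

Let $\zeta\to0$. By dominated convergence, the left side tends to $\operatorname{Var}_\nu(g_c)$, and $\Psi_\zeta(r)$ tends to $\Psi(r)=\int U(y,r)\,d\nu$. By convexity of $\Psi$, the limit of the last bracket is at most

$$\tfrac12[\Psi(1)-\Psi(3/4)-\Psi(1/4)+\Psi(0)]\le J/2.$$

So $\operatorname{Var}_\nu(g_c)\le16\sigma\Lambda J$. Since $(4+\sqrt{24})^2<80$, Proposition 5 gives (15).

For a general $\nu$ in case (a), consider its convolution with the Gaussian law $N(0,\zeta^2I_k)$. This has a smooth positive log-concave density. By tensorization, it satisfies (3) with $\sigma^2+\zeta^2$. Every function integrated in (15) is Lipschitz in $y$, so (15) passes to the limit $\zeta\to0$.

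Finally, if $t_0$ minimizes $\Phi$, then $J\le\Phi(t_1)-\Phi(t_0)$. This gives (5). □

*Remark 8.* Testing against $\mathcal L\varphi$ is Hörmander's $L^2$ method, in the form used in [14, 15]. Inequality (10) is related to Prékopa's theorem (see [15, 16]). That theorem gives $\eta\operatorname{Var}(\partial_rU)\le\mathbb E\,\partial_r^2U$ under the tilted measure proportional to $e^{-\eta U}\nu$. Learning requires a bound under $\nu$ itself, and (13) supplies it.

Separate convexity in $y$ and $t$ is not enough. The loss $V(y,t)=yt$, $|t|\le1$, has $J=0$ and positive variance.

### 2.3. The Variance-Expectation Condition

We can now answer the question of [7].

**Theorem 9.** *Let $T=\mathbb R^l$, and let $V$ be $\Lambda$-admissible and also $\Lambda$-Lipschitz in $t$. Suppose that $\rho(\cdot\mid x)$ is $\sigma(x)$-regular for almost every $x$, where $\sigma(\cdot)\in L^a_{\rho_X}$ and $0<a\le\infty$. Then (2) holds for every $f$ with $\|f-f^*\|_\infty\le D$, with*

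$$s=\frac a{a+1},\qquad c_s=(\Lambda D)^{2(1-s)}\big\|\Lambda(80\sigma(\cdot)+D)\big\|_{L^a_{\rho_X}}^s,\tag{16}$$

*where $s=1$ if $a=\infty$.*

*In particular, suppose that almost every $\rho(\cdot\mid x)$ is a unimodal law on $[-M,M]$. Then, for every $\varepsilon\ge0$ and all $f$ with $|f|\le M+\varepsilon$, the loss $V_\varepsilon$ satisfies (2) with $s=1$ and $c_1=322M+2\varepsilon$.*

*Proof.* Let $e(x)$ be the conditional mean of $V(y,f(x))-V(y,f^*(x))$, so that $0\le e(x)\le\Lambda D$. By (5), the conditional second moment is at most $B(x)e(x)$, where $B(x)=\Lambda(80\sigma(x)+D)$. It is also at most $\Lambda^2D^2$. It is therefore at most $(\Lambda D)^{2(1-s)}B(x)^se(x)^s$, and Hölder's inequality gives (16).

For a unimodal law, $F$ is convex to the left of the mode and concave to its right. If the law is supported in $[-M,M]$, then almost everywhere $F\le2MF'$ on the left and $1-F\le2MF'$ on the right. So (4) holds with $\sigma=4M$. Every minimizer of the conditional risk of $V_\varepsilon$ lies in $[-M-\varepsilon,M+\varepsilon]$. We may thus take $\Lambda=1$ and $D=2(M+\varepsilon)$. □

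These unimodal laws may be skewed, and their shape and width may vary arbitrarily with $x$. No mass is required near the boundary of the tube.

On the line, Theorem 7 has a converse.

**Proposition 10.** *Let $\nu$ be a probability measure on $\mathbb R$ with finite mean.*

*(i) If $\operatorname{Var}_\nu(g)\le cJ$ for the loss $V_0$ and all $t_0,t_1$, then (4) holds with $\sigma=c/2$.*

*(ii) Suppose that $\nu$ is symmetric about $0$. If (5) holds with $t^*=0$ and with $c$ in place of $80\sigma\Lambda$ for all the losses $V_\varepsilon$, $\varepsilon>0$, then (4) holds with $\sigma=c$.*

*Proof.* (i) Let $F$ be differentiable at $v$, and take $t_0=v-u$ and $t_1=v+u$. As $u\downarrow0$,

$$\operatorname{Var}_\nu(g)=16F(v)(1-F(v))u^2+o(u^2),\qquad J=2F'(v)u^2+o(u^2).$$

Hence $\min\{F,1-F\}\le2F(1-F)\le cF'/4$ at $v$.

(ii) Let $F$ be differentiable at $\varepsilon>0$. As $t\downarrow0$, the variance in (5) is $2(1-F(\varepsilon))t^2+o(t^2)$. The expectation is

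$$\int_0^t[F(\varepsilon+u)-F(\varepsilon-u)]\,du=F'(\varepsilon)t^2+o(t^2).$$

So $1-F(\varepsilon)\le cF'(\varepsilon)/2$. Symmetry covers the negative half-line. □

*Remark 11.* For $k=1$, condition (4) thus characterizes the laws for which (15) holds for all admissible losses, up to a numerical factor in $\sigma$.

For $k\ge2$ we claim no characterization, but the constant is nearly optimal for each log-concave law. Apply Proposition 10(i) and Lemma 4 to the losses $|\langle v,y\rangle-t|$ with $|v|=1$. They show that the factor $80\sigma$ in (15) cannot be replaced by anything below $2\|\Sigma\|^{1/2}$. By Remark 3, this lower bound is matched up to a constant for Gaussian and product laws, and up to $C\sqrt{\log(k+1)}$ for all log-concave laws.

## 3. Sample Error and Learning Rates

We first strengthen (15) to an exponential inequality. We then derive rates for convex programs and for kernel schemes. Numerical constants are not optimized.

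### 3.1. Sample Error Estimate

A Poincaré inequality gives exponential moments for Lipschitz functions (see [17]). We need a form of this fact that retains the variance.

**Lemma 12.** *Let $\nu$ be $\sigma$-regular, and let $h$ be $L$-Lipschitz with mean zero. For $|\eta|\le1/(\sigma L)$,*

$$\log\int e^{\eta h}\,d\nu\le13\,\eta^2\|h\|^2.$$

*Proof.* Rescale $h$ so that $\sigma L=1$. Then $\|h\|\le1$ by (3), and the set $A=\{|h|>2\}$ has $\nu(A)\le\|h\|^2/4\le1/4$. For $N>2$, define the bounded Lipschitz function

$$u=\exp\big(\tfrac12(\min\{|h|,N\}-2)_+\big)-1,$$

and put $S=\|(u+1)1_A\|$.

Since $u$ vanishes off $A$, we have $\operatorname{Var}_\nu(u)\ge\frac34\|u\|^2$. By (3), $\operatorname{Var}_\nu(u)\le S^2/4$. Consequently,

$$S\le\|u\|+\nu(A)^{1/2}\le S/\sqrt3+\nu(A)^{1/2},$$

and so $S^2\le6\nu(A)$. Letting $N\to\infty$ gives $\int_Ae^{|h|}d\nu\le\frac32e^2\|h\|^2$.

Put $\psi(v)=e^v-1-v$. Off $A$, we have $\psi(|h|)\le\psi(2)h^2/4$. Adding the two contributions gives $\int\psi(|h|)\,d\nu\le13\|h\|^2$. For $|\eta|\le1$, the power series shows that $\psi(\eta h)\le\eta^2\psi(|h|)$. The lemma follows from $\int e^{\eta h}d\nu=1+\int\psi(\eta h)\,d\nu$. □

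The function $g$ in (6) is $2\Lambda$-Lipschitz. Lemma 12 and Theorem 7 therefore give the following bound.

**Corollary 13.** *Let $\eta=1/(2080\,\sigma\Lambda)$. Under the assumptions of Theorem 7,*

$$\log\int\exp\Big(\pm\eta\Big[g-\int g\,d\nu\Big]\Big)\,d\nu\le\frac{\eta J}2.\tag{17}$$

When $t_0$ minimizes $\Phi$, this implies the central condition of [4], with a parameter that does not depend on the size of $T$.

### 3.2. Deriving Rates for Convex Programs

Let $T\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $y_1,\dots,y_m$ be independent with $\sigma$-regular laws. Let $V_1,\dots,V_m$ be $\Lambda$-admissible losses that are continuous in $t$. In this subsection, put

$$\Phi_{\mathbf z}(t)=\frac1m\sum_{i=1}^mV_i(y_i,t),\qquad\Phi(t)=\mathbb E\,\Phi_{\mathbf z}(t).$$

Identical losses and laws give a stochastic convex program. Letting them vary with $i$ covers linear regression with a fixed design, whether or not the model is correct.

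With $\eta$ as in Corollary 13, consider the two estimators

$$\bar t:=\frac{\int_Tt\,e^{-\eta m\Phi_{\mathbf z}(t)}\,dt}{\int_Te^{-\eta m\Phi_{\mathbf z}(t)}\,dt},\qquad\hat t\in\arg\min_T\Phi_{\mathbf z}.$$

The first is the exponentially weighted average used for exp-concave losses in [18]. Our analysis of it uses the localization idea of [19].

**Theorem 14.** *For $0<\delta<1$, with confidence $1-\delta$,*

$$\Phi(\bar t)-\min_T\Phi\le\frac{8\,(d+\log(1/\delta))}{\eta m}.\tag{18}$$

*The expectation of the left side is at most $8d/(\eta m)$. If, in addition, each $V_i$ is $L$-Lipschitz in $t$ and $T$ has diameter at most $D$, then with confidence $1-\delta$,*

$$\Phi(\hat t)-\min_T\Phi\le\frac{3d+2d\log(1+2\eta mLD/d)+2\log(1/\delta)}{\eta m}.\tag{19}$$

*Proof.* Let $t^*$ minimize $\Phi$. Put $G(t)=m[\Phi_{\mathbf z}(t)-\Phi_{\mathbf z}(t^*)]$ and $H(t)=\mathbb EG(t)$. The convexity gaps of the $m$ losses between $t^*$ and $t$ sum to $H(t)-2H((t+t^*)/2)$, which is at most $H(t)$. Independence and (17) give

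$$\mathbb Ee^{-\eta G(t)}\le e^{-\eta H(t)/2},\qquad\mathbb Ee^{\eta G(t)}\le e^{3\eta H(t)/2}.\tag{20}$$

Let $Z(b)=\int_Te^{-b\eta H}dt$. Convexity gives $H(t^*+(t-t^*)/6)\le H(t)/6$. Restricting the integral $Z(3/2)$ to $t^*+(T-t^*)/6$ therefore gives $Z(3/2)\ge6^{-d}Z(1/4)$.

Set

$$N_0=\int_Te^{-\eta G}dt,\qquad N_1=\int_Te^{-\eta G+\eta H/4}dt.$$

By (20), $\mathbb EN_1\le Z(1/4)$. The Cauchy–Schwarz inequality gives $Z(3/2)^2\le N_0\int_Te^{\eta G-3\eta H}dt$. Hence (20) also yields $\mathbb E[1/N_0]\le1/Z(3/2)$. Jensen's inequality gives $e^{\eta H(\bar t)/4}\le N_1/N_0$. It follows that

$$\mathbb Ee^{\eta H(\bar t)/8}\le\big(\mathbb EN_1\cdot\mathbb E[1/N_0]\big)^{1/2}\le6^{d/2}\le e^d.$$

Markov's inequality gives (18), and Jensen's inequality gives the bound in expectation.

For (19), take an $\omega$-net of $T$ with $N\le(1+2D/\omega)^d$ points. By (20), with confidence $1-\delta$, every net point satisfies

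$$H(t)\le2G(t)+\frac2\eta\log\frac N\delta.$$

Both $G$ and $H$ are $mL$-Lipschitz, and $G(\hat t)\le0$. Hence $H(\hat t)\le3mL\omega+(2/\eta)\log(N/\delta)$. Choose $\omega=d/(\eta mL)$. □

Bound (18) is of order $\sigma\Lambda d/m$, with no further dependence on the dimension $k$, the set $T$, or the losses. No estimator can improve this order, even for a vector $\varepsilon$-insensitive loss. By scaling, it is enough to treat $\sigma=2$ and $\Lambda=1$.

**Theorem 15.** *Let $m\ge d\ge1$, $T=[-1,1]^d$, $\varepsilon=3+\log d$, and $V(y,t)=(\|y-t\|_\infty-\varepsilon)_+$ for $y\in\mathbb R^d$. For every estimator $\tilde t\in T$ based on $m$ independent observations from $\nu$, there is a $2$-regular log-concave law $\nu$ for which*

$$\mathbb E\,\Phi(\tilde t)-\min_T\Phi\ge\frac{e^{-4}}{384}\cdot\frac dm.$$

*Proof.* Put $b=\varepsilon-1$ and $\gamma=\sqrt{d/(12m)}<1/2$. Define the log-concave densities

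$$u_\pm(v)=C_0^{-1}\exp\big(-\max\{|v|,\ 2|v\mp\gamma|-b\}\big).$$

The maximum equals $|v|$ when $|v|\le b-1$, and it equals $2|v\mp\gamma|-b$ when $|v\mp\gamma|\ge\varepsilon$. In particular, $1\le C_0\le2$ and $u_\pm(v)\le e^{-|v|}$.

The function $-\log u_\pm$ has slope at least $1$ on $(0,\infty)$ and at most $-1$ on $(-\infty,0)$. Hence (4) holds with $\sigma=2$. For $\tau\in\{-1,1\}^d$, let $\nu_\tau$ be the product law with marginal densities $u_{\tau_j}$. By Lemma 4 and tensorization of (3), it is $2$-regular.

We first bound the excess risk under $\nu_\tau$ from below. Put $t^*=\gamma\tau$. The $j$th marginal is symmetric about $t_j^*$ on the set $|y_j-t_j^*|\ge\varepsilon$. Thus $\nabla_tV(y,t^*)$, which exists almost surely, has mean zero. So $\Phi(t)-\Phi(t^*)$ is the mean of the nonnegative function

$$V(y,t)-V(y,t^*)-\langle\nabla_tV(y,t^*),t-t^*\rangle.$$

In particular, $t^*$ is a minimizer. For $t\in T$, consider the disjoint events

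$$A_j=\{|y_j-t_j^*|<\varepsilon<|y_j-t_j|,\ \text{and }|y_i|<b\text{ for all }i\ne j\}.$$

On $A_j$, the function above equals $|y_j-t_j|-\varepsilon$. The conditions on the coordinates $i\ne j$ hold with probability at least $1-2de^{-b}\ge1/2$. On $|y_j-t_j^*|<\varepsilon$, the density of $y_j$ is at least $e^{-b-2}/2=e^{-4}/(2d)$. Integrating over $y_j$ and summing over $j$ gives

$$\Phi(t)-\Phi(t^*)\ge\frac{e^{-4}}{8d}\,|t-\gamma\tau|^2.\tag{21}$$

We finish with Assouad's argument. The densities $u_+$ and $u_-$ agree on $|v|\le b-1$, and $|\log(u_+/u_-)|\le4\gamma$ everywhere. Therefore

$$\int(\sqrt{u_+}-\sqrt{u_-})^2\,dv\le4\gamma^2\int_{|v|>b-1}e^{-|v|}\,dv\le\frac{3\gamma^2}d.$$

If $\tau$ and $\tau'$ differ in one coordinate, the total variation distance between $\nu_\tau^m$ and $\nu_{\tau'}^m$ is thus at most $\sqrt{3m\gamma^2/d}=1/2$. For $\tau$ drawn uniformly, any guess of $\tau_j$ is then wrong with probability at least $1/4$. Hence the average over $\tau$ of $\mathbb E|\tilde t-\gamma\tau|^2$ is at least $d\gamma^2/4$. Inserting this in (21) completes the proof. □

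*Remark 16.* Consider a two-stage linear program with fixed complete recourse and a random right-hand side $y$. By duality, its loss is

$$V(y,t)=\langle c,t\rangle+\max_{v\in P}\langle v,y-At\rangle,$$

where $P$ is the dual feasible polytope, assumed nonempty. This loss is $\Lambda$-admissible with $\Lambda=\max_{v\in P}|v|$.

The general bound for the sample average solution $\hat t$ has order $\sqrt{d/m}$, up to logarithms. The usual faster bounds assume a growth condition whose constant depends on the program; see [20, Chapter 5] and [21]. For log-concave $y$, (19) gives the order $\sigma\Lambda d/m$, up to a logarithm, for every such program.

### 3.3. Deriving Rates for Kernel Schemes

Let $\mathcal H_K$ be an RKHS of continuous functions $X\to\mathbb R^l$ with $|f(x)|\le\kappa\|f\|_K$. Let $\mathcal B_1$ be its unit ball. For a class $\mathcal F$, write $\mathcal N(\mathcal F,\omega)$ for the supremum, over all finite samples, of its covering number at radius $\omega$ in the empirical $L^2$ metric. As in [7], assume that for some $0<p<2$,

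$$\log\mathcal N(\mathcal B_1,\omega)\le c_p\,\omega^{-p}\qquad\text{for all }\omega>0.\tag{22}$$

We use the following case of a concentration inequality from [22], stated in general as [7, Lemma 13].

**Lemma 17.** *Suppose that every $g\in\mathcal F$ satisfies $\|g\|_\infty\le c$ and $\mathbb Eg^2\le c\,\mathbb Eg$. Suppose also that $\log\mathcal N(\mathcal F,\omega)\le A\omega^{-p}$ for all $\omega>0$. Then, with confidence $1-\delta$, every $g\in\mathcal F$ satisfies*

$$\frac12\mathbb Eg\le\frac1m\sum_{i=1}^mg(x_i,y_i)+c_p'\,c^{\frac{2-p}{2+p}}\Big(\frac Am\Big)^{\frac2{2+p}}+\frac{20c\log(1/\delta)}m,$$

*where $c_p'$ depends only on $p$.*

**Theorem 18.** *Let $V$ be $\Lambda$-admissible and $\Lambda$-Lipschitz in $t\in\mathbb R^l$. Assume (22), that almost every $\rho(\cdot\mid x)$ is $\sigma$-regular, and that $f^*\in\mathcal H_K$ with $\|f^*\|_K\le R$ for some $R>0$. There is a constant $C_p$, depending only on $p$, such that if*

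$$\mu R^2\ge C_p\Lambda\Big\{(\sigma+\kappa R)^{\frac{2-p}{2+p}}\Big(\frac{c_pR^p}m\Big)^{\frac2{2+p}}+\frac{(\sigma+\kappa R)\log(1/\delta)}m\Big\},\tag{23}$$

*then, with confidence $1-\delta$,*

$$\mathcal E(f_{\mathbf z,\mu})-\mathcal E(f^*)\le4\mu R^2.$$

*Taking equality in (23) gives the rate $m^{-2/(2+p)}$.*

*Proof.* Let $\mathcal F$ consist of the functions $V(y,f(x))-V(y,f^*(x))$ with $\|f-f^*\|_K\le3R$. By Theorem 9 and (22), Lemma 17 applies with $c=\Lambda(80\sigma+3\kappa R)$ and $A=c_p(3\Lambda R)^p$. If $C_p$ is large enough, then with confidence $1-\delta$, all such $f$ satisfy

$$\tfrac12[\mathcal E(f)-\mathcal E(f^*)]\le\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^*)+\mu R^2.$$

On the segment from $f^*$ to $f_{\mathbf z,\mu}$, the convex objective in (1) is at most its value at $f^*$. Every $f$ on this segment with $\|f-f^*\|_K\le3R$ therefore satisfies

$$\tfrac12[\mathcal E(f)-\mathcal E(f^*)]+\mu\|f\|_K^2\le2\mu R^2.\tag{24}$$

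A point of the segment at distance exactly $3R$ from $f^*$ would have norm at least $2R$, contradicting (24). So (24) applies to $f_{\mathbf z,\mu}$ itself. □

*Remark 19.* The exponent is optimal for each fixed $\varepsilon\ge0$. Under Gaussian noise, the excess $V_\varepsilon$-error of $f$ dominates a constant multiple of the squared $L^2_{\rho_X}$ distance from $f^*$ to the truncation of $f$ at $\pm\kappa R$. The minimax order of that squared distance is $m^{-2/(2+p)}$ whenever the $L^2_{\rho_X}$ entropy of $\mathcal B_1$ has exact order $\omega^{-p}$ [23].

We finally return to the coefficient regularized SVMR of [7]. Let $|y|\le M$, let $K$ be a Mercer kernel, and let $1\le q<\infty$. Define $f^{(q)}_{\mathbf z,\lambda}=\sum_i\alpha_iK(x_i,\cdot)$ by minimizing the empirical $V_\varepsilon$-error plus $\lambda\sum_i|\alpha_i|^q$. Let $\pi$ denote truncation at $\pm(M+\varepsilon)$. The following statement is [7, Theorem 17].

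**Proposition 20.** *Assume (22), and assume (2) for all $f$ with $|f|\le M+\varepsilon$. Suppose that for some $0<\beta\le1$ and all $\mu>0$,*

$$\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f^*)+\mu\|f\|_K^2\}\le c_\beta\mu^\beta.$$

*If $\lambda$ is a suitable power of $m$, then with confidence $1-\delta$,*

$$\mathcal E\big(\pi(f^{(q)}_{\mathbf z,\lambda})\big)-\mathcal E(f^*)\le C\log\frac3\delta\;m^{-\vartheta(s)},\tag{25}$$

*where $C$ does not depend on $m$ or $\delta$, and*

$$\vartheta(s)=\min\Big\{\frac{2\beta}{1+\beta},\ \frac{2q\beta}{(4-2s+ps)\beta q+2p(\beta+q)}\Big\}.$$

For $\varepsilon>0$, hypothesis (2) was verified in [7] only with $s=0$.

**Corollary 21.** *In Proposition 20, replace hypothesis (2) by the assumption that almost every $\rho(\cdot\mid x)$ is unimodal. Then (25) holds with exponent $\vartheta(1)$ for every $\varepsilon\ge0$.*

*Proof.* Theorem 9 supplies (2) with $s=1$. □

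For $\beta=1$, the exponent rises from $q/(2q+pq+p)$ to $2q/(2q+3pq+2p)$. The first is always below $1/2$, while the second tends to $1$ as $p\to0$.
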